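# A Sharp Memory–Precision Tradeoff for Deterministic Gradients of Quadratic Forms of Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected Lanczos method of Singh, Barros and Li computes the gradient of $u^\top f(A(\theta))u$ exactly when $f$ is a polynomial of degree $m$. It either stores $m$ vectors, or stores $O(b)$ vectors and uses about $m^2/b$ matrix–vector products. We determine how far a deterministic algorithm can reduce these costs.

Let $A$ be real symmetric with $\|A\|\le1$, and let $f$ be a worst-case polynomial of even degree $m$, bounded by one on $[-1,1]$. Suppose that products have worst-case error $2^{-w}$ and that the gradient is required to error $2^{-\ell}$, with $\ell\le w-O(\log m)$. In sufficiently large polynomial dimension, $N\ge m-1$ products are necessary, and the least possible memory is
$$(3m/2-N)_+\,(2\ell-w)_+$$
bits per coordinate, up to an additive $O(m\log m+w)$. For $w\gg\log m$, half of the digits therefore need only $m-1$ products and $O(1)$ vectors. Any larger fraction needs either $\Omega(m)$ vectors or $(3/2-o(1))m$ products. We also show that, in exact arithmetic, the projected gradient itself can be computed in two passes with $O(1)$ long vectors.

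## 1 Introduction

Quadratic forms $u^\top f(A(\theta))u$ are the basic operation of stochastic trace estimation. Their gradients drive Gaussian-process training, electronic-structure simulation and Hamiltonian learning [1–3]. A three-term recurrence gives the value while holding only a few vectors. The gradient is more demanding, because it pairs early Krylov vectors with late ones.

Singh, Barros and Li [1] evaluate the low-rank Fréchet approximation of [4, 5] through vector–Jacobian products (VJPs). They either store the Lanczos basis or regenerate it block by block, and they leave the reduction of storage and recomputation to future work. Other ways to save memory are known. Checkpointing recomputes forward states [6]. A Chebyshev recurrence can be run backward [3, 7]. For self-adjoint wave equations, a small multiple of the adjoint field can be superposed on the reversed forward field, at a cost in accuracy [8].

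The lower bounds we know do not compare these options. Matrix–vector lower bounds allow unlimited memory [9, 10], and optimality results for checkpointing concern schedules for a fixed computation [6].

We study the problem for arbitrary deterministic algorithms, which may combine, quantize or encode vectors in any way. Our contributions are:

- **A lower bound.** We bound the memory needed to differentiate one Chebyshev moment of even degree $m$ from inexact products, in large polynomial dimension (Theorem 1). The bound holds even if VJPs are exact and product errors are reproducible. On the hard instances, the projected gradient equals the true gradient.
- **A matching algorithm.** We match this bound, up to $O(m\log m+w)$ bits per coordinate, for every product budget $N\geq m-1$ and every accuracy $\ell\le w-O(\log m)$ (Theorem 2). It follows that backward recurrence and superposition are asymptotically optimal at two corners of a single tradeoff.
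- **Two-pass replay.** In exact arithmetic, we reproduce the projected gradient with $2m-1$ products and $O(1)$ long vectors (Theorem 4).

## 2 Problem setup and model assumptions

### 2.1 Problem setup

Fix a unit vector $u\in\mathbb R^n$ and an even degree $m=2k\ge4$. The parameter $\theta$ is scalar. The matrices $A=A(\theta)$ and $E=\partial_\theta A$ are real symmetric, with $\|A\|\le1$ and $\|E\|\le1$. The target is
$$g=\partial_\theta\,u^\top f(A)u=\operatorname{tr}(ME),\qquad M=L_f(A,uu^\top),$$
where $L_f$ is the Fréchet derivative.

Let $\mathcal P_m$ be the real polynomials of degree at most $m$ that are bounded by one on $[-1,1]$. Unmarked norms are Euclidean or spectral, logarithms have base two, and $x_+=\max(x,0)$.

### 2.2 Matrix-free access model

Put $\eta=2^{-w}$ and $\epsilon=2^{-\ell}$. An algorithm has two oracles:

- A *product* takes $x$ and returns any $y$ with $\|y-Ax\|\le\eta\|x\|$.
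- A *VJP* takes $(x,x')$ and returns $x^\top Ex'$ with error at most $\eta\|x\|\|x'\|$.

An algorithm with *memory $S$* has at most $2^{nS}$ states, so it holds $S$ bits per coordinate. It starts in a fixed state. Each state specifies either an output or a query, and the next state is an arbitrary Borel function of the current state and the answer. The algorithm may depend on $n,u,f,w,\ell$. Only information carried between calls is charged. One vector at working precision corresponds to $S\approx w$.

The algorithm has *accuracy $\epsilon$* with *budget $(N,q)$* if, for all admissible inputs and answers, it makes at most $N$ products and $q$ VJPs and returns $g$ to within $\epsilon$.

## 3 Background

### 3.1 The projected Lanczos gradient

After $m$ Lanczos steps from $u$, we have an orthonormal basis $V$ and a tridiagonal matrix $T$. The matrices $AV$ and $VT$ agree in their first $m-1$ columns. The projected gradient of [1] is
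$$\operatorname{tr}(VGV^\top E),\qquad G=L_f(T,e_1e_1^\top).$$

Since $A^ju=VT^je_1$ for $j<m$, it equals $g$ on $\mathcal P_m$. The error bound of [1] is proportional to $\mathcal E_{m-1}(f')$, the best uniform error in approximating $f'$ by a polynomial of degree $m-1$. Any method whose error is bounded by a multiple of $\mathcal E_{m-1}(f')$ is exact on $\mathcal P_m$, which is why we use this class.

### 3.2 Gradients of Chebyshev expansions

Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. Write $f=\sum_lc_l\mathsf U_l$, with $c_l=0$ for $l>m$. The $\mathsf U_l$ are orthonormal for the semicircle law, so $|c_l|\le1$ when $f\in\mathcal P_m$. Set
$$v_j=\mathsf U_j(A)u,\qquad v_{-1}=0,\qquad v_{j+1}=2Av_j-v_{j-1}.$$

The generating function $(1-2xt+t^2)^{-1}$ shows that the divided difference of $\mathsf U_l$ is $2\sum_{i+j=l-1}\mathsf U_i(x)\mathsf U_j(y)$. Hence
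$$M=2\sum_{i,j\ge0}c_{i+j+1}v_iv_j^\top.\tag{1}$$

Define the adjoint vectors $z_j=\sum_{i>j}c_{i+j+1}v_i$. Then
$$g=\sum_{j<k}\bigl(4v_j^\top Ez_j+2c_{2j+1}v_j^\top Ev_j\bigr).\tag{2}$$
Comparing coefficients gives $z_k=0$, $z_{k-1}=c_mv_k$ and
$$z_{j-1}=2Az_j-z_{j+1}+a_jv_j+b_jv_{j+1},\tag{3}$$
where $a_j=c_{2j}-c_{2j+2}$ and $b_j=c_{2j+1}-c_{2j+3}$.

With $v_0,\dots,v_k$ stored, these formulas use $m-1$ products. Regenerating the $v_j$ backward instead brings the total to about $3m/2$. This is essentially the scheme of [3, 7].

## 4 The memory–precision tradeoff

Throughout, let
$$r=(3m/2-2-N)_+.$$
Proofs are in Appendix A.

### 4.1 Lower bound

**Theorem 1 (Memory lower bound).** There is an absolute constant $C$ with the following property. Let $m\ge4$ be even, let $1\le\ell\le w$, and suppose that
$$n\ge Cm(m+q)(w+\log m).$$
Every deterministic algorithm with accuracy $2^{-\ell}$ and budget $(N,q)$ for $f=\mathsf T_m$ satisfies $N\ge m-1$ and
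$$S\ \ge\ r\,(2\ell-w-3\log m-8)-1.\tag{4}$$
This remains true if the algorithm only has to work when:

- VJPs are exact, and repeated products receive identical answers;
- $E$ has rank at most two and $\|E\|_F\le1$;
- $A$ has rank $m$, and the Krylov space of $u$ is the range of $A$.

The bound $N\ge m-1$ follows from the classical resisting-oracle argument [9]. The new statement is (4). In the last case listed, the projected gradient is exact, so (4) also constrains every implementation of it that attains this accuracy.

Informally, the threshold $\ell=w/2$ arises as follows. After $m/2$ products, an algorithm has seen only the early half of the Krylov vectors, and (1) pairs each of them with a late one. The rest of the run must discover the late half and recover the early half. If products are scarce, one answer must carry both an early and a late vector. The late vector can be read to accuracy $\epsilon$ only if its amplitude is at least $\eta/\epsilon$. It then blurs the early vector by $\eta/\epsilon$, and reducing that blur to $\epsilon$ takes $\log(\eta/\epsilon^2)=2\ell-w$ stored bits.

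### 4.2 A matching algorithm

**Theorem 2 (Matching upper bound).** There is an absolute constant $C$ with the following property. Let $m\ge4$ be even, $f\in\mathcal P_m$, $N\ge m-1$, and
$$1\le\ell\le w-9\log m-C.$$
In every dimension, Algorithm 1 has accuracy $2^{-\ell}$, budget $(N,m)$, and memory
$$S\ \le\ r\,(2\ell-w+13\log m+C)_++Cw.\tag{5}$$

The backward pass propagates a single sequence $p_j\approx v_j+\delta z_j$. This superposition is the idea of Herrmann et al. [8], and it is related to equilibrium propagation and Hamiltonian echo backpropagation [11, 12].

To go beyond half precision, we store only those digits of $v_j$ that $\delta z_j$ obscures. This is coding with side information [13], in the form used in [14]. Storing lost digits in order to reverse a computation also appears in [15].

For a large absolute constant $\kappa$, set
$$\delta=\kappa m^7\eta/\epsilon,\qquad \tau=\min\{\epsilon/(\kappa m^4),\,2m^2\delta\},\qquad s=(3k-3-N)_+.$$
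The *code* of a vector is given by Lemma 7, with radius $3m^2\delta$ and accuracy $\tau/2$. If $\tau=2m^2\delta$, the code is empty and decoding returns its input.

**Algorithm 1** (gradient by superposition and stored digits). Stored quantities are rounded to within $\eta$.

1. Set $\tilde v_{-1}=0$, $\tilde v_0=u$ and $\hat g=0$.
2. For $j=0,\dots,k-1$:
   - Add $(2c_{2j+1}-2/\delta)\,\tilde v_j^\top E\tilde v_j$ to $\hat g$.
   - If $1\le j\le s$, store the code of $\tilde v_j$.
   - Set $\tilde v_{j+1}=2A\tilde v_j-\tilde v_{j-1}$.
3. Set $p_k=\hat v_k=\tilde v_k$, $\hat v_{k-1}=\tilde v_{k-1}$ and $p_{k-1}=\tilde v_{k-1}+\delta c_m\tilde v_k$.
4. For $j=k-1,\dots,0$:
   - Add $(2/\delta)\,\hat v_j^\top E(2p_j-\hat v_j)$ to $\hat g$. If $j=0$, return $\hat g$.
   - Set $p_{j-1}=2Ap_j-p_{j+1}+\delta(a_j\hat v_j+b_j\hat v_{j+1})$.
   - If $j=1$, set $\hat v_0=u$. If $2\le j\le s+1$, decode $\hat v_{j-1}$ from $p_{j-1}$. Otherwise set $\hat v_{j-1}=2A\hat v_j-\hat v_{j+1}$.

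**Corollary 3 (Asymptotic tradeoff).** Let $m\to\infty$ under the hypotheses of both theorems, with $q\ge m$ and
$$w/\log m\to\infty,\qquad N/m\to\nu\in[1,3/2],\qquad \ell/w\to\alpha.$$
Let $b$ be the least value of $S/w$ that suffices for every $f\in\mathcal P_m$. Then
$$b/m\ \longrightarrow\ (3/2-\nu)\,(2\alpha-1)_+.$$

This follows by dividing (4) and (5) by $mw$. At nearly full precision, each stored vector replaces one product, and $N+b\sim3m/2$. With $o(m)$ vectors the tradeoff is a step: every $\nu<3/2$ gives half of the digits, and $\nu=3/2$ gives nearly all of them.

**General functions.** For $f\in C^1[-1,1]$, let $p'$ be the best approximation to $f'$ of degree $m-1$, with $p(0)=0$. Then $\|p\|_\infty\le2\|f'\|_\infty$. The divided-difference formula gives $\|L_{f-p}(A,uu^\top)\|_F\le\mathcal E_{m-1}(f')$. Applying Algorithm 1 to a rescaling of $p$ therefore gives error at most
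$$\mathcal E_{m-1}(f')\|E\|_F+2\epsilon\|f'\|_\infty.$$

### 4.3 Replay without spectral bounds

Algorithm 1 needs an interval containing the spectrum, whereas Lanczos does not. In exact arithmetic, the quadratic cost of blockwise replay can be removed without such an interval.

**Theorem 4 (Two-pass projected gradient).** Let $f\in C^1$, and assume exact arithmetic and no Lanczos breakdown before step $m$. Then $\operatorname{tr}(VGV^\top E)$ can be computed with $2m-1$ products, $2m$ VJPs and $O(n+m^2)$ stored real numbers.

The proof uses the rank-two commutator of $T$ and $G$. A low-rank skew part is known to give short recurrences in the Arnoldi process [16], and the same mechanism operates here.

## 5 Limitations and future work

Theorem 1 concerns deterministic algorithms and worst-case normwise errors. It does not cover randomized algorithms, or algorithms that exploit a particular floating-point routine. It is also a worst-case statement over $f$. Functions such as the logarithm have gradient matrices of low numerical rank and may need much less memory.

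The $O(\log m)$ terms are not optimized, and they would matter in double precision. We report no experiments. For Theorem 4, we claim neither numerical stability nor optimality of the count $2m-1$. Nonsymmetric matrices are not treated.

## Appendix A. Proofs for Section 4

### A.1 Two estimates for Gaussian matrices

Fix $\rho>0$. For a square matrix $W$ with singular values $\sigma_i$, define
$$\Delta(W)=\prod_i\max(1,\sigma_i/\rho).$$
An empty product equals one. We write $P_{\mathcal Z}$ for the orthogonal projector onto $\mathcal Z$, and $P^\perp_{\mathcal Z}=I-P_{\mathcal Z}$.

**Lemma 5 (Small-ball probability).** Let $X$ have $d$ independent Gaussian rows with arbitrary means and common covariance $WW^\top/d$. Let $P$ be a fixed orthogonal projector of rank at least $d-D$, where $D\le d/4$. Then
$$\Pr(\|PX\|\le\rho/2)\le\Delta(W)^{-(d-D)}.$$

*Proof.* Let $t=\operatorname{rank}P$, and let $y_i$ be the left singular vectors of $W$. The vectors $Xy_i$ are independent, with covariances $\sigma_i^2I/d$. Multiplying the volume of a ball by the maximum density gives, for $\sigma_i>\rho$,
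$$\Pr(\|PXy_i\|\le\rho/2)\le\Bigl(\frac{2\pi e}{t}\Bigr)^{t/2}\Bigl(\frac\rho2\Bigr)^{t}\Bigl(\frac d{2\pi\sigma_i^2}\Bigr)^{t/2}\le\Bigl(\frac\rho{\sigma_i}\Bigr)^{d-D}.$$
The last step uses $ed/t\le4e/3<4$. Multiply over these $i$. ∎

**Lemma 6 (Marginal and conditional uncertainty).** Let
$$W=\begin{pmatrix}W_1&0\\W_{21}&W_2\end{pmatrix}$$
be invertible, with square diagonal blocks, and suppose that at least $r$ of its singular values equal one. Then
$$\Delta(W_1)\Delta(W_2)\ge\bigl(\rho+\rho^2\|W^{-1}\|\bigr)^{-r}.$$

*Proof.* Put $H=W_2^{-1}W_{21}W_1^{-1}$. Since $-H$ is a block of $W^{-1}$, we have $\|H\|\le\|W^{-1}\|$. Factor
$$W=\begin{pmatrix}I&0\\0&W_2/\rho\end{pmatrix}\begin{pmatrix}\rho I&0\\\rho^2H&\rho I\end{pmatrix}\begin{pmatrix}W_1/\rho&0\\0&I\end{pmatrix}.$$
The product of the $r$ largest singular values is submultiplicative [17, Theorem 3.3.4]. It is at least one for $W$. For the three factors it is at most $\Delta(W_2)$, $(\rho+\rho^2\|H\|)^r$ and $\Delta(W_1)$, respectively. ∎

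### A.2 Proof of Theorem 1

**The instances.** Let $J$ be the $m\times m$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. For orthonormal $V=[v_0,\dots,v_{m-1}]$ with $v_0=u$, set $A=VJV^\top$. Then $\|A\|<1$, the rank of $A$ is $m$, and $\mathsf U_j(A)u=v_j$ for $j<m$.

Since $\mathsf T_m=(\mathsf U_m-\mathsf U_{m-2})/2$, formula (1) gives
$$M=\sum_{i+j=m-1}v_iv_j^\top-\sum_{i+j=m-3}v_iv_j^\top,\qquad\|M\|\le2.$$
Put $V_1=[v_0,\dots,v_{k-1}]$ and $V_2=[v_{m-1},\dots,v_k]$. Let $B=I-Z^2$, where $Z$ is the $k\times k$ upper shift. Then, for some matrix $B_0$,
$$MV_2=V_1B,\qquad MV_1=V_2B^\top+V_1B_0,\qquad\|B^{-1}\|\le k.\tag{6}$$

We answer every VJP by zero. By scaling, we may assume that the product queries $x_1,x_2,\dots$ are unit vectors. Let $\Pi_t$ project onto $\operatorname{span}(v_0,\dots,v_t)$. The vector $A\Pi_{t-1}x_t$ depends only on $x_t$ and $v_0,\dots,v_t$.

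**At least $m-1$ products.** Suppose $N\le m-2$. When $x_t$ is asked, choose a unit vector $v_t$ orthogonal to $v_0,\dots,v_{t-1},x_1,\dots,x_t$, and answer $A\Pi_{t-1}x_t$. After the run, choose the remaining basis vectors orthogonal to all product and VJP arguments.

All answers are then exact for both choices $E=\pm(uv_{m-1}^\top+v_{m-1}u^\top)/2$. These choices give $g=\pm1$, contradicting $\epsilon\le1/2$.

From now on assume $N\ge m-1$ and $r\ge1$. Put $K=N-k+1$, so that $r=m-1-K$. Also put
$$d=n-1,\qquad D=4q+m,\qquad\zeta=\frac{\eta}{2\sqrt m},\qquad\rho=4m\epsilon.$$

**Step 1: a random adversary.** Let $\gamma_1,\dots,\gamma_{m-1},\xi_1,\dots,\xi_K$ be independent $N(0,I_d/d)$ vectors in $u^\perp$. Obtain $V$ by applying Gram–Schmidt to
$$\Gamma=[u,\gamma_1,\dots,\gamma_{m-1}].$$
Write $\Gamma_1=[\gamma_1,\dots,\gamma_{k-1}]$ and $\Gamma_2=[\gamma_k,\dots,\gamma_{m-1}]$.

For $y=\Gamma a$, let $[y]$ be the vector $a$ with each entry rounded toward zero to a multiple of $\eta/(4\sqrt m)$. A repeated product query receives its earlier answer. A new query $x_t$ receives
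$$\Gamma[A\Pi_{t-1}x_t]\quad(t<k),\qquad\qquad\Gamma[Ax_t]+\tfrac\eta4\,\xi_{t-k+1}\quad(t\ge k).$$
We stop the simulation if it would exceed the budget.

The *first phase* consists of everything before the $k$th product, and the *second phase* is the rest. Let $\mathcal Z_1$ be spanned by the VJP arguments of the first phase. Let $\mathcal Z_2$ be spanned by $u$ and the VJP arguments of the second phase.

For $t<k$, the $t$th answer depends only on $\gamma_1,\dots,\gamma_t$, and its coefficient vector is supported on the indices $0,\dots,t$. In particular, $\mathcal Z_1$ is a function of $\Gamma_1$.

**Step 2: an event on which the answers are valid.** Define
$$\mathcal F_j=\operatorname{span}\{x_t:t\le j\}\quad(j<k),\qquad\mathcal F_j=\operatorname{span}\{x_t:t<k\}+\mathcal Z_1\quad(j\ge k).$$
Each $\mathcal F_j$ has dimension at most $D$ and is determined by $\gamma_1,\dots,\gamma_{j-1}$. Let $\mathcal G$ be the event that both of the following hold:

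- (a) $\|P_{\mathcal F_j}v_j\|\le\zeta$ for $1\le j<m$.
- (b) The singular values of $\Gamma$ lie in $[1/2,2]$, and $\|\xi_i\|\le2$ for all $i$.

Given $\gamma_1,\dots,\gamma_{j-1}$, the vector $v_j$ is uniform on the unit sphere of a space of dimension $n-j$. Project $\mathcal F_j$ onto that space, and let $D'\le D$ be the dimension of the image. Then $\|P_{\mathcal F_j}v_j\|^2$ is at most a $\mathrm{Beta}(D'/2,(n-j-D')/2)$ variable.

The second parameter is at least one, so this variable is stochastically smaller than $\mathrm{Beta}(D'/2,1)$. It is therefore at most $\zeta^2$ with probability at least $\zeta^{D}$; the case $D'=0$ is trivial. Hence (a) has probability at least $\zeta^{Dm}$.

A $d\times p$ matrix with independent $N(0,1/d)$ entries has all singular values within $\sqrt{p/d}+t$ of one, except with probability $2e^{-dt^2/2}$ [18, Theorem II.13]. Taking $t=1/4$ shows that (b) fails with probability at most $2me^{-d/32}$. For large $C$, the hypothesis on $n$ now gives
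$$\Pr(\mathcal G)\ge\tfrac12\zeta^{Dm}.\tag{7}$$

On $\mathcal G$, every rounded coefficient vector has norm at most two, and rounding changes an answer by at most $\eta/2$. In the first phase, (a) gives
$$\|Ax_t-A\Pi_{t-1}x_t\|\le\sqrt m\,\zeta=\eta/2.$$
In the second phase, the added noise has norm at most $\eta/2$. All product answers are thus admissible. The run is valid for $(A,0)$, so it stays within the budget.

**Step 3: what accuracy forces.** Work on $\mathcal G$. For unit vectors $y,y'$, put $E=(yy'^\top+y'y^\top)/2$. All VJP answers are exact for both $E$ and $-E$ in either of two cases:

- $y\perp\mathcal Z_2$ and $y'\perp\mathcal Z_1$;
- $y\perp\mathcal Z_1+\mathcal Z_2$, with $y'$ arbitrary.

In these cases the output is within $\epsilon$ of both $y^\top My'$ and $-y^\top My'$. Setting $\mathcal Z_3=\mathcal Z_1+\mathcal Z_2+\operatorname{range}V_1$, we obtain
$$\|P^\perp_{\mathcal Z_2}MP^\perp_{\mathcal Z_1}\|\le\epsilon,\qquad\|P^\perp_{\mathcal Z_3}M\|\le\epsilon.$$

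By (a), $\|MP_{\mathcal Z_1}V_2\|\le2\sqrt k\,\zeta\le\epsilon$. Multiply the first operator on the right by $V_2$ and the second by $V_1$, and use (6). This gives
$$\|P^\perp_{\mathcal Z_2}V_1\|\le2k\epsilon,\qquad\|P^\perp_{\mathcal Z_3}V_2\|\le k\epsilon.$$
Now $\Gamma=VR$ with $R$ upper triangular and $\|R\|\le2$, and $P^\perp_{\mathcal Z_3}V_1=0$. Therefore
$$\|P^\perp_{\mathcal Z_2}\Gamma_1\|\le\rho/2,\qquad\|P^\perp_{\mathcal Z_3}\Gamma_2\|\le\rho/2.\tag{8}$$

**Step 4: fixing the second phase.** The *record* of a run consists of the state at the end of the first phase, together with a label and a coefficient vector for each of the $K$ possible later products. The label says that the query is new, repeats a first-phase query, repeats a specified new second-phase query, or is never asked. There are at most $K+2\le m$ labels. The number of records that can occur on $\mathcal G$ is therefore at most
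$$2^{nS}\bigl(m\,(17\sqrt m/\eta)^m\bigr)^K.\tag{9}$$

Fix one such record. After removing known multiples of $u$, it prescribes the answers
$$Y_0=\Gamma_1\Phi_0,\qquad Y_1=[\Gamma_1,\Gamma_2]\Phi_1+\tfrac\eta4\,\Xi.$$
Here $Y_0$ collects repetitions of first-phase queries, $Y_1$ collects new queries, and $\Xi$ consists of distinct vectors $\xi_i$. The matrices $\Phi_0$ and $\Phi_1$ are fixed, have at most $K$ columns in total, and satisfy $\|\Phi_1\|\le2\sqrt m$.

We define $Y=(Y_0,Y_1)$ by these formulas on the whole probability space. We do not condition on the record occurring. Start the algorithm in the recorded state and feed it the prescribed answers, stopping if it exceeds $q$ VJPs or the recorded products. This defines a subspace $\mathcal Z_2(Y)$, which equals $\mathcal Z_2$ whenever the true run has this record.

The corresponding $\mathcal Z_3$ is a function of $(Y,\Gamma_1)$. Both orthogonal complements lie in $u^\perp$ and have dimension at least $d-D$.

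**Step 5: the probability of (8) for a fixed record.** Let the columns of $Q$ form an orthonormal basis of $(\operatorname{range}\Phi_0)^\perp\subseteq\mathbb R^{k-1}$. Then $X=[\Gamma_1Q,\Gamma_2]$ is independent of $Y_0$, and $\Gamma_1$ is determined by $Y_0$ and $\Gamma_1Q$. Moreover,
$$Y_1=X\Phi+\tfrac\eta4\,\Xi+(\text{a function of }Y_0),\qquad\|\Phi\|\le2\sqrt m.$$
The matrix $\Phi$ has at least $m-1-K=r$ more rows than columns.

Given $Y$, the rows of $X$ are independent Gaussians with covariance $\Sigma/d$, where
$$\Sigma^{-1}=I+16\,\Phi\Phi^\top/\eta^2.$$
Let $\Sigma=WW^\top$ be the lower Cholesky factorization, partitioned according to the two blocks of $X$. At least $r$ singular values of $W$ equal one, and $\|W^{-1}\|\le9\sqrt m/\eta$.

Given $Y$, the row covariance of $\Gamma_1Q$ is $W_1W_1^\top/d$. Given $(Y,\Gamma_1)$, the row covariance of $\Gamma_2$ is $W_2W_2^\top/d$. Apply Lemma 5 first to $\Gamma_2$, conditionally on $(Y,\Gamma_1)$, and then to $\Gamma_1Q$, conditionally on $Y$. The probability of (8), with the subspaces of Step 4, is at most
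$$\bigl(\Delta(W_1)\Delta(W_2)\bigr)^{-(d-D)}.$$

Since $\eta\le\epsilon$,
$$\rho+\rho^2\|W^{-1}\|\le148\,m^{5/2}\epsilon^2/\eta\le2^{-\lambda},\qquad\lambda=2\ell-w-3\log m-8.$$
By Lemma 6, the probability is at most $2^{-(d-D)r\lambda}$.

**Step 6: counting.** Every outcome in $\mathcal G$ satisfies (8) for its own record. Combining (7), (9) and Step 5 gives
$$\tfrac12\zeta^{Dm}\le2^{nS}\bigl(m\,(17\sqrt m/\eta)^m\bigr)^K\,2^{-(d-D)r\lambda}.$$
We may assume $\lambda>0$. Since $K\le m$ and $r\lambda\le mw$, taking logarithms yields
$$nS\ge nr\lambda-O\bigl(m(m+q)(w+\log m)\bigr).$$
For large $C$ the last term is at most $n$, which proves (4). Only the restricted inputs and answers listed in the theorem were used. ∎

### A.3 Proof of Theorem 2

**Lemma 7 (Coding with side information).** Let $0<t\le R$. Each $x\in\mathbb R^n$ can be assigned one of at most $(9R/t)^n$ codes with the following property. The code, together with any $p$ satisfying $\|p-x\|\le R$, determines a point within $t$ of $x$.

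*Proof.* Take a maximal $t$-separated subset of $\mathbb R^n$. By comparing volumes, a ball of radius $4R$ contains at most $(9R/t)^n$ of its points. Greedy colouring therefore uses at most this many colours while giving distinct colours to points within distance $4R$. Encode $x$ by the colour of its nearest point. That point is the only one of its colour within $2R$ of $p$. ∎

We use $\|\mathsf U_j(A)\|\le j+1$ repeatedly. It gives $\|v_j\|\le m$ for $j<m$, and $\|z_j\|\le m^2$. It also gives a stability estimate for the recurrence in either direction:

> (∗) If the two initial errors and every local error are at most $\beta$, then the error after at most $k$ steps is at most $(k+2)(k+1)\beta\le m^2\beta$.

Indeed, that error is a sum of at most $k+2$ terms, each obtained by applying some $\pm\mathsf U_i(A)$ with $i\le k$ to one of the given errors.

Choose $C$ so that $\epsilon\ge10\kappa m^9\eta$. Then
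$$m^2\delta\le1/10,\qquad10m^5\eta\le\tau\le2m^2\delta.$$

**Forward and reversed vectors.** While the iterates have norm at most $2m$, one product and one rounding cause local error at most $5m\eta$. By induction and (∗),
$$\|\tilde v_j-v_j\|\le5m^3\eta.$$
A second use of (∗) shows that every $\hat v_j$ obtained by backward recurrence has error at most $5m^5\eta\le\tau$.

**Superposed vectors.** Put $e_j=p_j-v_j-\delta z_j$. We show by downward induction that
$$\|e_j\|\le\frac{15\,\delta\epsilon}{\kappa m^2},\qquad\|\hat v_j-v_j\|\le\tau.\tag{10}$$

The initial errors $e_k$ and $e_{k-1}$ have norm at most $11m^3\eta$. By (3), the bounds $|a_j|,|b_j|\le2$ and the induction hypothesis, each local error is at most $5m\eta+4\delta\tau$. Thus (∗) gives
$$\|e_j\|\le11m^5\eta+4m^2\delta\tau\le\frac{15\,\delta\epsilon}{\kappa m^2}.$$

For $\kappa\ge15$, it follows that $\|p_j-v_j\|\le2m^2\delta$ and $\|p_j\|\le2m$. If the code is empty, this proves the second part of (10) for a decoded vector. Otherwise $\|p_j-\tilde v_j\|\le3m^2\delta$, so Lemma 7 applies and gives error at most
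$$\tau/2+5m^3\eta+\eta\le\tau.$$
This completes the induction.

**Output.** Suppressing the index $j$, symmetry of $E$ gives
$$\frac2\delta\bigl(\hat v^\top E(2p-\hat v)-v^\top Ev\bigr)=4\hat v^\top E(z+e/\delta)-\frac2\delta(\hat v-v)^\top E(\hat v-v).$$
By (10), this differs from $4v^\top Ez$ by at most
$$4m^2\tau+\frac{120\epsilon}{\kappa m}+\frac{2\tau^2}\delta\le\frac{128\epsilon}{\kappa m}.$$

The use of $\tilde v_j$ in place of $v_j$, the VJP errors and the rounding of $\hat g$ contribute a further $O(m^4\eta/\delta)=O(\epsilon/(\kappa m^3))$ per index. Summing over $j<k$ and comparing with (2) gives $|\hat g-g|=O(\epsilon/\kappa)$. This is at most $\epsilon$ for a large absolute $\kappa$.

**Cost.** Since $N\ge2k-1$, we have $s\le k-2$. The algorithm uses $2k=m$ VJPs, and the number of products is
$$k+(k-1)+(k-2-s)\le N.$$

It holds $O(1)$ vectors of norm $O(m)$ on the grid $(\eta/\sqrt n)\mathbb Z^n$. By a volume count, each takes $O(w)$ bits per coordinate. The counter and $\hat g$ take $O(w)$ bits.

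There are $s\le r$ codes. A nonempty code takes
$$\log(54m^2\delta/\tau)=2\ell-w+13\log m+O(1)$$
bits per coordinate. This proves (5). ∎

### A.4 Proof of Theorem 4

The divided-difference formula for $G$ gives
$$TG-GT=he_1^\top-e_1h^\top,\qquad h=f(T)e_1.$$
Choose $\mu>\|G\|$ and factor $\mu I+G=RR^\top$, with $R$ invertible and upper triangular. The matrix $H=R^{-1}TR$ is upper Hessenberg with nonzero subdiagonal, and
$$H-H^\top=R^{-1}(TG-GT)R^{-\top}.$$

Since $R^{-1}e_1$ is a multiple of $e_1$, this difference is supported on the first row and column. Hence $H_{ij}=H_{ji}=0$ for $2\le i\le j-2$. In other words, $H$ is tridiagonal apart from its first row.

Let $Y=VR=[y_1,\dots,y_m]$. The first $m-1$ columns of $AY$ and $YH$ agree. Starting from $y_1=R_{11}u$, we therefore obtain
$$H_{j+1,j}\,y_{j+1}=Ay_j-\sum_{i\in\{1,\,j-1,\,j\},\ i\ge1}H_{ij}\,y_i,\qquad1\le j<m.$$
Finally, $VGV^\top=YY^\top-\mu VV^\top$.

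The first pass runs Lanczos with $m$ products and accumulates $\operatorname{tr}(V^\top EV)$ with $m$ VJPs, discarding old vectors. We then form $G$, $\mu$, $R$ and $H$ from $T$. The second pass generates the $y_j$ with $m-1$ products and accumulates $\operatorname{tr}(Y^\top EY)$ with $m$ VJPs. Each pass holds $O(1)$ vectors of length $n$. ∎
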